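\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\st}{\mathcal{S}}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\bf Timing Influence under Monotone Opinion Dynamics:\\
A Two-Slot Test and a Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency can influence a randomly chosen individual in $B$ of the $T$ time-slots before a deadline. In the other slots, binary opinions evolve by interaction on a network. We ask for which kinds of individuals the agency should wait until the end. We require only that the updates be monotone and that influence favor the agency's opinion, so individuals may follow different, nonlinear rules. For a family of such rules, influencing last is optimal on all networks and for all horizons if and only if it is optimal on all networks for a horizon of two slots, and if and only if each rule satisfies one explicit inequality. It is then exactly optimal among adaptive strategies, for every increasing submodular objective.

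When influence never turns a supporter into an opponent, we also classify the families for which influencing first is always optimal, and we find a sharp threshold for symmetric S-shaped rules such as logit response and noisy majority. If the slope $\beta$ of the rule at a tie is at most one, influencing last is optimal on every weighted network. If $\beta>1$, any division of the budget over time is, up to any tolerance, the only winning one on some weighted network. In that case, for efficiently computable rules, it is NP-hard to decide whether the campaign can be won.
\end{abstract}

\section{Introduction}

Models of opinion dynamics differ mainly in how an individual responds to her peers. In the voter model she copies one of them \cite{HL}. In other models she follows the majority of a sample, waits for a threshold, or plays a noisy best response \cite{Blume}. A campaign with a deadline and a limited budget must decide when to intervene in such a process, usually without knowing the network.

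Saxena, Kumar, Gupta, Sahasrabudhe and Moharir \cite{Saxena} asked whether the common practice of advertising at the end is optimal, and how the answer depends on the nature of the individuals. They studied strong-willed, conformist and rebel individuals on the complete graph through an O.D.E.\ approximation, and proposed general graphs as future work. Their method is to compare early and late influence, and then to exchange adjacent slots repeatedly.

The exchange argument relies on the state being a single number, so that an advantage, once gained, is kept. On a network, exchanging two slots produces two distributions on configurations which need not be stochastically ordered. In the plain voter model they have the same marginals and different correlations. Later nonlinear updates can turn these correlations into votes. We show that a comparison over two slots nevertheless decides the question, provided it is made on all networks at once.

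Our results concern monotone rules, under which more support around an individual never makes her less likely to become a supporter. The influence is untargeted and is also monotone. The results can be summarized as follows.
\begin{itemize}
\item[--] We characterize the families of monotone rules for which influencing last is optimal on every network (Theorem~\ref{th:last}). The optimality is exact for every population size, horizon, budget and initial state, even against an agency that observes all opinions at all times.
\item[--] For influence that never backfires, we characterize the families for which influencing first is always optimal. Either support is never lost, or timing makes no difference (Theorem~\ref{th:first}).
\item[--] For such influence, and individuals who share a response to the weighted share of support around them, complete graphs are the worst case for influencing last. For symmetric S-shaped responses the criterion is $\beta\le1$, where $\beta$ is the slope at a tie (Theorem~\ref{th:complete}).
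\item[--] For symmetric S-shaped responses with $\beta>1$, a weighted network can demand any schedule, and the timing problem is NP-hard with a constant gap when the response is efficiently computable (Theorem~\ref{th:hard} and Corollary~\ref{cor:hard}).
\end{itemize}

\subsection{Related Work}

The model originates in \cite{Kumar,Saxena}. The closest later work is by Gupta, Moharir and Sahasrabudhe \cite{Gupta}. They treat conformists on regular graphs by an O.D.E.\ approximation, simulate random graphs, and leave the hub and spoke graph open. In these papers the switching probability is affine in the share of opposing neighbors, and the schedule is fixed in advance.

Timing has also been studied for linear consensus dynamics \cite{Eshghi}, the voter model with zealots \cite{Brede}, and the irreversible Bass model on networks \cite{Fibich}. Lynn and Lee \cite{Lynn} study whom to influence in the mean-field steady state of an Ising network. Deligkas et al.\ \cite{Deligkas} prove that choosing transmission times is hard on temporal graphs. Our hard instances are static, and the hardness begins at the mean-field critical point, in the spirit of Sly's theorem on approximate counting \cite{Sly}.

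Theorem~\ref{th:last} is a local-to-global statement. Mossel and Roch \cite{MR} proved one for submodularity in the threshold model; see \cite{Chen} for higher-order analogues. The censoring inequality \cite{PW} also compares update schedules of monotone systems, but there all updates preserve one measure. In a special case our inequality says that a function remains self-bounding \cite{BLM,Vondrak} when its variables are identified. Flipping disjoint blocks of variables is the idea behind Nisan's block sensitivity \cite{Nisan}, and iterating a one-step commutation inequality is familiar from Bakry--\'Emery theory \cite{BE}. Our hard instances use von Neumann's idea of restoring a signal carried by a bundle of noisy units \cite{vN}.

\subsection{Organization}

Section~\ref{sec:setting} defines the model and Section~\ref{sec:prelim} introduces the operators we use. The results are stated and discussed in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes. The appendix contains a concentration estimate needed for Theorem~\ref{th:hard}.

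\section{Setting}\label{sec:setting}

There are $M$ individuals. A state is a vector $x\in\{0,1\}^M$, where $1$ means ``Yes'' and $0$ means ``No''. Let $Y(x)=\sum_i x_i$, and let $X(T)$ be the state at the deadline.

A \emph{behavior} is a function $\pi:\{0,1\}^{k+1}\to[0,1]$, for some $k\ge0$. Its value $\pi(x_0,x_1,\dots,x_k)$ is the probability of holding Yes after an update, given one's own opinion $x_0$ and the opinions of $k$ contacts. For a family $\B$ of behaviors, a \emph{$\B$-society} assigns to each individual $i$ a behavior $\pi\in\B$ and a list of contacts $j_1,\dots,j_k$. The list may contain repetitions and may contain $i$. We write $\pi_i(x)=\pi(x_i,x_{j_1},\dots,x_{j_k})$. Throughout, \emph{increasing} means nondecreasing in each argument.

In each of $T$ slots, an individual $i$ is chosen uniformly at random. In an uninfluenced slot, her new opinion is Yes with probability $\pi_i(x)$. In an influenced slot, she moves from Yes to No with probability $\tp$ and from No to Yes with probability $\tq$, as in \cite{Saxena}. The following assumption is in force throughout.

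\begin{assumption}[Rational, monotone influence]
$0\le\tp<\tq$ and $\tp+\tq\le1$.
\end{assumption}

Put $\theta=\tq/(\tp+\tq)$. Influence never backfires when $\tp=0$, that is, when $\theta=1$.

\begin{defi}[Strategies]
A strategy influences exactly $B$ of the $T$ slots. It decides before each slot, and may use the whole history of states and private randomness. It is \emph{optimal for $F$} if it maximizes $\E F(X(T))$ among all strategies. The objective is $F=Y$ unless stated otherwise. The strategies $\st_F$ and $\st_L$ influence the first and the last $B$ slots respectively.
\end{defi}

A function $F$ is \emph{submodular} if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$. Increasing submodular objectives include vote counts with nonnegative weights and increasing concave functions of them.

We pay particular attention to the following special case. A \emph{weighted network} is a row-stochastic matrix $(w_{ij})$. It is \emph{undirected} if it arises by normalizing the rows of a symmetric nonnegative matrix. The complete graph has $w_{ij}=1/M$. A \emph{response} is an increasing function $\phi:[0,1]\to[0,1]$, and it defines the society
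\[
\pi_i(x)=\phi\Big(\sum_j w_{ij}x_j\Big).
\]

\begin{defi}[S-shaped responses]
A response is \emph{S-shaped} if $\phi(z)=\frac12\big(1+\psi(2z-1)\big)$, where $\psi:[-1,1]\to(-1,1)$ is odd, increasing, $C^2$, and strictly concave on $[0,1]$. Its \emph{slope} is $\beta=\psi'(0)$. For $\beta>1$, let $m_*\in(0,1)$ be the unique positive fixed point of $\psi$.
\end{defi}

Logit response has $\psi(m)=\tanh(\beta m)$. Under noisy majority, an individual tosses a fair coin with probability $\nu\in(0,1)$, and otherwise follows the majority of three independently sampled contacts. This gives $\psi(m)=(1-\nu)(3m-m^3)/2$ and $\beta=3(1-\nu)/2$.

\section{Preliminaries}\label{sec:prelim}

Let $P$ and $Q$ be the transition operators of an uninfluenced and an influenced slot, acting on functions. Then $P=\frac1M\sum_iP_i$, where $P_i$ updates individual $i$. The value of $\st_L$ is $P^{T-B}Q^BF$, and that of $\st_F$ is $Q^BP^{T-B}F$. If the behaviors are increasing, then $P$ preserves increasing functions, as one sees by updating two ordered states with the same uniform random number.

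Let $f$ be a real function on a cube $\{0,1\}^n$, and let $x^S$ denote $x$ with the coordinates in $S$ flipped. An \emph{$x$-partition} is a partition $\Pi$ of the coordinates into \emph{No-blocks}, on which $x=0$, and \emph{Yes-blocks}, on which $x=1$. Define
\[
\D_\Pi f(x)=\theta\sum_{\text{No-blocks }S}\big[f(x^S)-f(x)\big]+(1-\theta)\sum_{\text{Yes-blocks }S}\big[f(x^S)-f(x)\big].
\]
Write $\D$ for the case where all blocks are singletons, and let $\D^*f(x)$ be the maximum of $\D_\Pi f(x)$ over all $x$-partitions. Then
\begin{equation}\label{eq:Q}
Q=I+\frac{\tp+\tq}{M}\,\D .
\end{equation}
The operator $\D^*$ is subadditive and positively homogeneous, and $\D f\le\D^*f$.

\begin{defi}[Block inequality]
A function $\pi:\{0,1\}^n\to[0,1]$ satisfies the \emph{block inequality} if
\begin{equation}\label{eq:block}
\D^*\pi(x)\le\theta-\pi(x)\qquad\text{for all }x.
\end{equation}
\end{defi}

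The right side measures the gain from influencing an individual after she updates. The left side measures the gain from influencing her inputs beforehand, allowing for several inputs to have a common source.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $f(x)=G(x_{j_1},\dots,x_{j_k})$, with repetitions allowed, then $\D^*f(x)\le(\D^*G)(x_{j_1},\dots,x_{j_k})$.
\item If $f$ is submodular, then $\D^*f=\D f$.
\item $Q$ preserves increasing submodular functions.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Pull an $x$-partition back along the map $l\mapsto j_l$, and discard the empty blocks.

(ii) If $x$ is constant on $S$, flipping the coordinates of $S$ one at a time and using submodularity gives $f(x^S)-f(x)\le\sum_{j\in S}[f(x^{\{j\}})-f(x)]$.

(iii) Since $\tp+\tq\le1$, the function $Qf$ is a convex combination of $f$ and of the functions obtained from $f$ by fixing one coordinate.
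\end{proof}

For an individual $i$, put $\Delta_i=\D\pi_i+\pi_i-\theta$. We have $\D Y=M\theta-Y$ and $PY=(1-\frac1M)Y+\frac1M\sum_i\pi_i$. Therefore
\begin{equation}\label{eq:two}
\D PY-P\D Y=\frac1M\sum_i\Delta_i .
\end{equation}
By \eqref{eq:Q}, the advantage of $\st_F$ over $\st_L$ when $T=2$ and $B=1$ is a positive multiple of $\sum_i\Delta_i$.

\begin{lemma}\label{lem:clone}
Let $T=2$ and $B=1$. If $\st_L$ is optimal in every $\B$-society from every state, then $\Delta_i\le0$ for every individual of every $\B$-society. If the same holds for $\st_F$, then $\Delta_i\ge0$ for all of them.
\end{lemma}

\begin{proof}
Fix a society, a state $x$ and an individual $i$. Add many copies of $i$ with the same behavior, opinion and contacts, except that each copy lists herself wherever $i$ lists $i$. Each copy contributes $\Delta_i(x)$ to the sum in \eqref{eq:two}, and the old terms are unchanged. If $\Delta_i(x)\ne0$, the sum eventually has its sign.
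\end{proof}

\section{Main Results and Discussion}\label{sec:results}

\subsection{Influencing Last}

\begin{theorem}\label{th:last}
For a family $\B$ of increasing behaviors, the following are equivalent.
\begin{enumerate}
\item For $T=2$ and $B=1$, $\st_L$ is optimal for $Y$ in every $\B$-society, from every initial state.
\item Every behavior in $\B$ satisfies the block inequality \eqref{eq:block}.
\item In every $\B$-society, from every initial state and for all $T$ and $B$, $\st_L$ is optimal for every increasing submodular objective.
\end{enumerate}
\end{theorem}

Condition (ii) is checked one behavior at a time. So if late influence is always optimal for each of several types of individuals separately, it is optimal for any mixture of them, however they are connected. The agency then gains nothing from polls or from knowing the network, and risk aversion does not change its choice.

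As an illustration, take the hybrid of strong-willed and conformist behavior from \cite{Saxena}. With one contact it is
\[
\pi(0,0)=\lambda q,\qquad\pi(0,1)=q,\qquad\pi(1,0)=1-p,\qquad\pi(1,1)=1-\lambda p,
\]
which is increasing when $p+\lambda q\le1$ and $q+\lambda p\le1$. Put $s=(1-\lambda)(q-p)$. The quantity $\D_\Pi\pi+\pi-\theta$ equals $\lambda((1-\theta)q-\theta p)$, except for the singleton partitions at $(0,0)$ and $(1,1)$, where $\theta s$ and $(1-\theta)s$ are added. Thus \eqref{eq:block} reads
\[
\lambda(\tq p-\tp q)\ge\tq\,\max(s,0).
\]
The block inequality is preserved by averaging over contacts. Hence $\st_L$ is optimal on every graph if each individual's own parameters satisfy these conditions. Under our standing assumption, this settles the hub and spoke problem of \cite{Gupta} when $p\ge q$.

\begin{remark}[Monotonicity cannot be dropped]\label{rem:rebel}
Let $\tp=0$. Consider rebels who never leave Yes, and who leave No when a sampled contact holds No. With one contact this is $\pi=\max(x_0,1-x_1)$, which satisfies \eqref{eq:block}. So do its averages over contacts, and (i) holds by Lemma~\ref{lem:basic}(i) and \eqref{eq:two}.

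Now let $o$ hold Yes, let $k$ listen to $o$, let $j$ listen to $k$, and let four followers listen equally to $j$ and $o$. Everyone except $o$ starts with No. In the long run $k$ holds No, $j$ holds Yes, and each follower holds No with probability $2/3$. As $T\to\infty$, one final influenced slot therefore gains $11/3$, in units of $\tq/M$. One initial slot gains $8/3$ through the followers, $-4/3$ through $j$ and $8/3$ through $k$. The total is $4>11/3$, so (iii) fails.
\end{remark}

\subsection{Influencing First}

Call a behavior \emph{irreversible} if $\pi=1$ whenever $x_0=1$. Call it \emph{linear} if $1-\pi(x)=\sum_{l=0}^kw_l(1-x_l)$ for some constants $w_l$.

\begin{theorem}\label{th:first}
Let $\tp=0$ and let $\B$ be a family of increasing behaviors. Then $\st_F$ is optimal in every $\B$-society, from every initial state and for all $T$ and $B$, if and only if all behaviors in $\B$ are irreversible or all are linear. In the linear case all strategies have the same value.
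\end{theorem}

The two extreme strategies are thus far from symmetric. Conformists with $0<p<q$ and $\lambda=0$ are neither irreversible nor linear. The optimality of early influence that the O.D.E.\ predicts for them \cite{Kumar,Gupta} therefore fails in some finite society.

\subsection{A Threshold for Nonlinear Responses}

\begin{theorem}\label{th:complete}
Let $\tp=0$ and let $\phi$ be a response. The following are equivalent.
\begin{enumerate}
\item For $T=2$ and $B=1$, $\st_L$ is optimal for $Y$ on every complete graph, from every initial state.
\item The function $(1-\phi(z))/(1-z)$ is nondecreasing on $[0,1)$.
\item On every weighted network, from every initial state and for all $T$ and $B$, $\st_L$ is optimal for every increasing submodular objective.
\end{enumerate}
For an S-shaped response, these conditions hold if and only if $\beta\le1$.
\end{theorem}

For differentiable $\phi$, condition (ii) reads $(1-z)\phi'(z)\le1-\phi(z)$. This is also the condition for the exchange of adjacent slots to favor late influence in the O.D.E.\ $\dot z=\phi(z)-z$. When it holds at all states, the O.D.E.\ gives the exact answer on every finite network, however sparse.

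We turn to $\beta>1$. The \emph{date} of an influenced slot is the fraction of the $T-B$ uninfluenced slots that precede it. Given $n$ and $v\in\{1,\dots,n\}$, let $b_v$ be the share of the budget spent at dates in $(\frac{v-1}n,\frac vn)$. Let $b_v^\circ$ be the share spent exactly at the midpoint of this period. For an adaptive strategy these shares are random.

\begin{theorem}\label{th:hard}
Fix $\tp$, $\tq$ and an S-shaped response with $\beta>1$. Let $\mathcal H$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, let $\alpha_1,\dots,\alpha_n\in[0,1]$, and let $0<\gamma<1$. There are an undirected weighted network, an initial state, a horizon $T$ and a budget $B\ge1/\gamma$, with $M$ and $T$ polynomially bounded in $n+|\mathcal H|+1/\gamma$ and with $2n$ dividing $T-B$, such that the following holds. Under any strategy, with probability at least $1-\gamma$:
\begin{enumerate}
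\item if every $H\in\mathcal H$ contains some $v$ with $b_v^\circ\ge\alpha_v+\gamma$, then $Y(X(T))/M\ge\frac{1+m_*}2-\gamma$;
\item if some $H\in\mathcal H$ has $b_v\le\alpha_v-\gamma$ for all $v\in H$, then $Y(X(T))/M\le\frac{1-m_*}2+\gamma$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\tp$, $\tq$ and an S-shaped response with $\beta>1$.
\begin{enumerate}
\item Let $\sigma_1,\dots,\sigma_n\ge0$ sum to one, and let $0<\gamma<\min(\frac1{3n},\frac{m_*}2)$. There is an undirected instance with the following property. Spending at least $\lfloor\sigma_vB\rfloor$ slots at the midpoint of each period $v$ gives a Yes majority with probability at least $1-\gamma$. Any fixed schedule with $b_v\le\sigma_v-3\gamma$ for some $v$ gives a No majority with probability at least $1-\gamma$.
\item Suppose that $\tp,\tq$ are rational, and that $\beta$, $\psi(1)$ and $m_*$ can be computed to accuracy $1/r$ in time polynomial in $r$. Fix $0<\gamma_0<m_*/2$. Given an undirected weighted network, an initial state, and $T,B$ in unary, it is NP-hard to distinguish an optimal expected Yes fraction of at least $\frac{1+m_*}2-\gamma_0$ from one of at most $\frac{1-m_*}2+\gamma_0$. This holds both for adaptive strategies and for fixed schedules.
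\end{enumerate}
\end{corollary}

The computability condition holds for logit response and noisy majority with rational parameters. When $\tp=0$, Theorem~\ref{th:complete} and Corollary~\ref{cor:hard} leave no gap. For noisy majority, for example, influencing last is optimal on every network if $\nu\ge1/3$, and timing is NP-hard for every rational $\nu\in(0,1/3)$.

\begin{remark}\label{rem:gap}
The two regimes meet only when $\tp=0$. Take $\beta=1$, one Yes contact of weight $1/2$, and many light No contacts. Then $\Delta_i$ tends to $(1-\theta)(1-\psi(1))/2$, which is positive if $\tp>0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:last}}

The effects of influencing different individuals spread to overlapping sets of people. The next lemma shows that, under the block inequality, these effects can be redistributed after each update so that the sets stay disjoint.

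\begin{lemma}\label{lem:key}
Let $\pi:\{0,1\}^n\to[0,1]$ be increasing and satisfy \eqref{eq:block}. Let $G:\{0,1\}^{n+1}\to\mathbb R$ be increasing, and put $f(x)=\pi(x)G(x,1)+(1-\pi(x))G(x,0)$. Then
\[
\D^*f(x)\le\pi(x)\,(\D^*G)(x,1)+(1-\pi(x))\,(\D^*G)(x,0).
\]
\end{lemma}

\begin{proof}
Fix $x$ and an $x$-partition $\Pi$, and put $a=\pi(x)$. For a No-block $S$ let $u_S=\pi(x^S)-a$, and for a Yes-block $S$ let $d_S=a-\pi(x^S)$. These numbers are nonnegative. Denote their sums by $u$ and $d$. The block inequality gives $\theta u-(1-\theta)d\le\theta-a$, that is,
\begin{equation}\label{eq:slack}
\theta(1-a-u)\ge(1-\theta)(a-d).
\end{equation}
Apply this also to the partition obtained by merging all Yes-blocks of $\Pi$. That partition has the same $u$, and its value of $d$ is at most $a$. As $\theta>0$, we obtain $u\le1-a$. Returning to $\Pi$, choose $d'_S\in[0,d_S]$ with sum $d'=\min(d,a)$. Then \eqref{eq:slack} holds with $d'$ in place of $d$.

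Put $\partial(y)=G(y,1)-G(y,0)\ge0$ and $\bar G(y)=aG(y,1)+(1-a)G(y,0)$. Since $f(y)=\bar G(y)+(\pi(y)-a)\partial(y)$,
\begin{equation}\label{eq:lhs}
\D_\Pi f(x)=\D_\Pi\bar G(x)+\theta\sum_{\text{No}}u_S\,\partial(x^S)-(1-\theta)\sum_{\text{Yes}}d_S\,\partial(x^S).
\end{equation}

Now draw a bit $\xi$ and an $(x,\xi)$-partition $\Pi'$ extending $\Pi$, as follows.
\begin{itemize}
\item[--] With probability $u_S$, $\xi=0$ and the new coordinate joins the No-block $S$.
\item[--] With probability $1-a-u$, $\xi=0$ and the new coordinate forms its own block.
\item[--] With probability $d'_S$, $\xi=1$ and the new coordinate joins the Yes-block $S$.
\item[--] With probability $a-d'$, $\xi=1$ and the new coordinate forms its own block.
\end{itemize}
These probabilities are nonnegative and sum to one, and $\xi=1$ with probability $a$. In the four cases, $\D_{\Pi'}G(x,\xi)-\D_\Pi[G(\cdot,\xi)](x)$ equals $\theta\partial(x^S)$, $\theta\partial(x)$, $-(1-\theta)\partial(x^S)$ and $-(1-\theta)\partial(x)$ respectively. Hence
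\begin{align*}
\E\,\D_{\Pi'}G(x,\xi)={}&\D_\Pi\bar G(x)+\theta\sum_{\text{No}}u_S\,\partial(x^S)-(1-\theta)\sum_{\text{Yes}}d'_S\,\partial(x^S)\\
&+\big[\theta(1-a-u)-(1-\theta)(a-d')\big]\partial(x).
\end{align*}
The last term is nonnegative, and $d'_S\le d_S$. Comparison with \eqref{eq:lhs} gives
\[
\D_\Pi f(x)\le\E\,\D_{\Pi'}G(x,\xi)\le\E\,(\D^*G)(x,\xi).
\]
Maximizing over $\Pi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:last}]
Clearly (iii) implies (i).

Assume (i). Fix $\pi\in\B$, an argument $x$ and an $x$-partition $\Pi$. Build a society with one individual per block, holding the opinion of that block. Let $i$ correspond to the block containing coordinate $0$. Give her the behavior $\pi$, and let her $l$-th contact be the individual whose block contains $l$. The others have behavior $\pi$ and list only themselves. In this state $\Delta_i=\D_\Pi\pi(x)+\pi(x)-\theta$, which is nonpositive by Lemma~\ref{lem:clone}. This proves (ii).

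Assume (ii), and fix a $\B$-society. By Lemma~\ref{lem:basic}(i), each $\pi_i$ satisfies \eqref{eq:block} on $\{0,1\}^M$. Let $f$ be increasing, and let $G(x,\xi)$ be the value of $f$ at $x$ with its $i$-th coordinate replaced by $\xi$. Lemma~\ref{lem:key}, followed by Lemma~\ref{lem:basic}(i), gives $\D^*P_if\le P_i\D^*f$. Averaging over $i$ yields
\[
\D^*Pf\le P\D^*f\qquad\text{for every increasing }f.
\]
Since $P$ preserves increasing functions and pointwise inequalities, we can iterate this. If $f$ is also submodular, Lemma~\ref{lem:basic}(ii) gives
\[
\D P^nf\le\D^*P^nf\le P^n\D^*f=P^n\D f .
\]
By \eqref{eq:Q},
\begin{equation}\label{eq:swap}
QP^nf\le P^nQf\qquad\text{for all }n\text{ and all increasing submodular }f.
\end{equation}

Let $F$ be increasing and submodular. Let $V_{n,b}(x)$ be the optimal value from $x$ when $n$ uninfluenced and $b$ influenced slots remain. Then $V_{n,0}=P^nF$, $V_{0,b}=Q^bF$, and
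\begin{equation}\label{eq:dp}
V_{n,b}=\max\big(PV_{n-1,b},\,QV_{n,b-1}\big)\qquad(n,b\ge1).
\end{equation}
We show by induction on $n+b$ that $V_{n,b}=P^nQ^bF$. By the induction hypothesis, the two entries of the maximum are $P^nQ^bF$ and $QP^nQ^{b-1}F$. The first is at least the second, by Lemma~\ref{lem:basic}(iii) and \eqref{eq:swap} with $f=Q^{b-1}F$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{th:first}}

\begin{proof}[Sufficiency]
Suppose that all behaviors are linear. Then $P$ preserves the span of the functions $1-x_i$, and $Q$ acts on this span as multiplication by $1-\tq/M$. The span contains $Y-M$. By induction, the two entries in \eqref{eq:dp} always agree, so all strategies have the same value.

Suppose that all behaviors are irreversible. Sample in advance the randomness of the $T-B$ uninfluenced updates and of the $B$ influenced updates. A strategy only interleaves these two sequences. Each successful influenced update sets one individual to Yes. Under $\st_F$, all these individuals hold Yes before the first uninfluenced update and keep it. By monotonicity and induction on $r$, any state reached under another strategy after exactly $r$ uninfluenced updates lies below the state reached under $\st_F$ after $B+r$ slots. So $\st_F$ is optimal.
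\end{proof}

\begin{proof}[Necessity]
Suppose that $\st_F$ is always optimal. By Lemma~\ref{lem:clone}, $\Delta_i\ge0$ in every $\B$-society. Let $e$ be a state with exactly one No. Take $B=1$ and $T=n+2$, and compare $\st_F$ with influencing the penultimate slot. By \eqref{eq:Q} and \eqref{eq:two}, with $\theta=1$,
\[
\D P^{n+1}Y(e)\ge P^n\D PY(e)=M-P^{n+1}Y(e)+\frac1M\sum_iP^n\Delta_i(e).
\]
On the other hand, $e$ has only one No, so
\[
\D P^{n+1}Y(e)=P^{n+1}Y(1,\dots,1)-P^{n+1}Y(e)\le M-P^{n+1}Y(e).
\]
Hence $P^n\Delta_i(e)=0$ for all $i$ and $n$. Every $\Delta_i$ therefore vanishes at every state reachable from $e$ without influence.

Suppose that some $\pi'\in\B$ is not irreversible, so that $\pi'(1,0,\dots,0)<1$. Let $\pi\in\B$ be any behavior, with $k$ contacts. Form a society in which two individuals $r,r'$ have behavior $\pi$ and contacts $1,\dots,k$, while $1,\dots,k$ have behavior $\pi'$ and list only $r$. Start with only $r$ holding No. With positive probability, any given subset of $\{1,\dots,k\}$ turns to No while nobody else updates. The vanishing of $\Delta_r$ and $\Delta_{r'}$ at these states gives $\D(1-\pi)=-(1-\pi)$ on all of $\{0,1\}^{k+1}$.

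The products $\prod_{l\in S}(1-x_l)$ form a basis of eigenfunctions of $\D$, with eigenvalues $-|S|$. So only terms with $|S|=1$ occur in $1-\pi$, and $\pi$ is linear.
\end{proof}

\subsection{Proof of Theorem \ref{th:complete}}

\begin{proof}
Clearly (iii) implies (i). Assume (i), and put $f(u)=1-\phi(1-u)$, an increasing function. On the complete graph with $j\ge2$ individuals holding No, every $\Delta_i$ equals $(j-1)f(j/M)-jf((j-1)/M)$. By \eqref{eq:two} this is nonpositive. As $M$ is arbitrary, $f(u)/u$ is nonincreasing on the rationals in $(0,1]$. For $0<u<u'\le1$ and rationals $0<r\le u$ and $u'\le r'\le1$, we get $f(u')\le f(r')\le r'f(r)/r\le r'f(u)/r$. Letting $r\to u$ and $r'\to u'$ proves (ii).

Assume (ii). Consider a behavior $\phi(\sum_lw_lx_l)$ at an argument whose Yes coordinates have total weight $z$. If $z=1$, then \eqref{eq:block} is trivial. Otherwise, for a No-block of weight $w$, (ii) gives
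\[
\phi(z+w)-\phi(z)\le w\,\frac{1-\phi(z)}{1-z}.
\]
This also holds when $z+w=1$, since $\phi(1)\le1$. The weights of the No-blocks sum to $1-z$, so \eqref{eq:block} follows. Theorem~\ref{th:last} now gives (iii).

For an S-shaped response, (ii) says that $\psi(m)+(1-m)\psi'(m)\le1$ on $[-1,1)$. The left side has derivative $(1-m)\psi''(m)$, which is nonnegative for $m<0$ and nonpositive for $m>0$. Its maximum is therefore its value at $0$, namely $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:hard}}

The budget will be too small to disturb the network directly. One part of the network amplifies the influence and passes it down a long chain, so that at the deadline the chain holds a record of the campaign. A monotone circuit reads this record, and most of the population listens to its output.

\paragraph{Parameters.}
All constants, including those in $O(\cdot)$, depend only on $\psi,\tp,\tq$. Let $R$ be the least integer exceeding both $n+|\mathcal H|+1/\gamma$ and a sufficiently large constant. Set
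\begin{gather*}
L=8R^5,\qquad\ell=nL,\qquad K=2R^{136},\qquad M=R^8K,\qquad B=R^{-42}M,\\
T=\ell M+B,\qquad\delta=(\tq-\tp)R^{-42},\qquad\epsilon=R^{-56}.
\end{gather*}
Let $\kappa=1-\psi(1)>0$, let $d$ be the least integer with $\beta^d\ge R^{14}$, and put
\[
A=\beta^d/\kappa+\sum_{j=0}^{d-1}\beta^j=\Theta(R^{14}).
\]
Note that $A^3\delta^2+A\epsilon=O(\delta)$.

Divide the population into $R^8$ groups of size $K$. The \emph{mean} of a group is the average of $2x_i-1$ over its members, and we use the same symbol for a group and its mean. In one special group $z$, each individual listens only to herself. In any other group, all members have the same row of weights, and this row is constant on each group. Such a group responds to an \emph{input} $h$, which is a convex combination of group means. All groups start with mean $0$ unless stated otherwise.

Let an uninfluenced slot take time $1/M$ and an influenced slot take no time, so that time runs over $[0,\ell]$. Values at time $t$ are read after all slots completed by time $t$. Let $U$ be the measure giving mass $(\tq-\tp)/M$ to the time of each influenced slot. Its total mass is $\delta$. Put $g(t)=e^{-t}$ and $g_\kappa(t)=e^{-\kappa t}$ for $t\ge0$, and let all functions vanish for $t<0$. Write $*$ for convolution and $\|\cdot\|$ for the supremum norm on $[0,\ell]$.

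By Lemma~\ref{lem:conc} in the appendix, the following holds with probability at least $1-\gamma$. Every group $m\neq z$, with input $h$ and initial mean $m^0$, satisfies
\begin{equation}\label{eq:fine}
m=m^0g+g*\psi(h)+g*U+O(\epsilon+\delta\|m\|)
\end{equation}
uniformly on $[0,\ell]$, and $z=g_\kappa*U+O(\epsilon)$. The rest of the proof is deterministic on this event. In particular, $\|z\|=O(\delta)$ and
\begin{equation}\label{eq:rough}
m=m^0g+g*\psi(h)+O(\delta).
\end{equation}

\paragraph{Step 1: gates.}
By \eqref{eq:rough}, there is a constant $C$ such that, if $h\ge y$ on $[t_0,\ell]$ for some $y\in[-1,1]$, then $m\ge\psi(y)-C\delta$ on $[t_0+\log(1/\delta),\ell]$. The symmetric upper bound also holds.

By strict concavity there is $c>0$ such that $\psi(y)-y\ge c\min(y,m_*-y)$ on $[0,m_*]$, and $\psi(y)-y\le-c(y-m_*)$ on $[m_*,1]$. With $\eta=2C\delta/c$, it follows that
\begin{align*}
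\psi(y)-C\delta&\ge y+\tfrac c2\min(y,m_*-y)&&\text{on }[\eta,m_*-\eta],\\
\psi(y)+C\delta&\le y-\tfrac c2(y-m_*)&&\text{on }[m_*+\eta,1].
\end{align*}
Both maps on the left are increasing. So for some $J=O(\log R)$, the $J$-th iterate of the first map at $\eta$ is at least $m_*-\eta$, and the $J$-th iterate of the second at $1$ is at most $m_*+\eta$.

A \emph{gate} is a chain of $J$ groups, each after the first listening only to its predecessor. Its input is the input of the first group, and its output is the mean of the last. Put $\tau_0=J\log(1/\delta)=O(\log^2R)$. Since $\psi$ is odd, we have shown the following.
\begin{itemize}
\item[(G)] The output has absolute value at most $m_*+\eta$ on $[\tau_0,\ell]$. If the input is at least $\eta$ on $[t_0,\ell]$, the output is within $\eta$ of $m_*$ on $[t_0+\tau_0,\ell]$. If the input is at most $-\eta$, the same holds with $-m_*$.
\end{itemize}

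Take a group that starts at mean $1$ and whose input is its own mean. This mean never falls below $m_*/2$. Indeed, at the first time it did, \eqref{eq:rough} would bound it below by $\psi(m_*/2)-O(\delta)>m_*/2$. Feeding it into a gate gives an output $e^+$ within $\eta$ of $m_*$ on $[\tau_0,\ell]$. Starting from $-1$ gives in the same way an output $e^-$ within $\eta$ of $-m_*$.

\paragraph{Step 2: amplifying the influence.}
Put $a_0=z$, and let group $a_j$ have input $a_{j-1}$ for $1\le j\le d$. As $|\psi(h)|\le\beta|h|$, \eqref{eq:rough} gives $\|a_j\|\le\beta\|a_{j-1}\|+O(\delta)$. Hence $\|a_j\|=O(A\delta)$. Using $\psi(h)=\beta h+O(h^2)$ in \eqref{eq:fine}, we obtain
\[
a_j=\beta\,g*a_{j-1}+g*U+O(A^2\delta^2+\epsilon).
\]
Iteration multiplies the error by $O(A)$, so
\[
a_d=A\,\rho*U+O(\delta),\qquad\text{where}\quad A\rho=\beta^d\,g^{*d}*g_\kappa+\sum_{j=0}^{d-1}\beta^jg^{*(j+1)}.
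\]
By the choice of $A$, the function $\rho$ is a probability density. Its mean is at most $d+1/\kappa$.

\paragraph{Step 3: recording it.}
Put $y_0=a_d$, and let group $y_j$ have input $\beta^{-1}y_{j-1}+(1-\beta^{-1})z$ for $1\le j\le\ell$. By \eqref{eq:rough}, $\|y_j\|\le\|y_{j-1}\|+O(\delta)$. Since $\ell\le A$, this gives $\|y_j\|=O(A\delta)$. Linearizing $\psi$ again, we get $y_j=g*y_{j-1}+O(\delta)$, and therefore
\begin{equation}\label{eq:line}
y_j=A\,g^{*j}*\rho*U+O(\ell\delta).
\end{equation}

\paragraph{Step 4: reading the record.}
The midpoint of period $v$ is the time $t_v=(v-\frac12)L$. Let $I_v\subseteq\{1,\dots,\ell\}$ be the set of integers within $L/4$ of $\ell-t_v$, and put $k_v=\sum_{j\in I_v}g^{*j}*\rho$.

Let $\zeta$ have density $\rho$, and fix $\tau\in[0,\ell]$. Given $\zeta$, let $Z$ be one plus a Poisson variable of mean $\tau-\zeta$ if $\zeta\le\tau$, and let $Z=0$ otherwise. Since $g^{*j}(t)=e^{-t}t^{j-1}/(j-1)!$, we have $k_v(\tau)=\mathbb P(Z\in I_v)\in[0,1]$. Moreover $\E|Z-\tau|\le1+\sqrt\ell+\E\zeta=O(R^3)$, so $\mathbb P(|Z-\tau|\ge L/8)=O(R^{-2})$.

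Let $t\in[\ell-L/8,\ell]$. Then $t-t_v$ is within $L/8$ of $\ell-t_v$, so $k_v(t-t_v)\ge1-O(R^{-2})$. If $s\in[0,\ell]$ and $|s-t_v|\ge L/2$, then $t-s$ is at distance at least $3L/8$ from $\ell-t_v$, so $k_v(t-s)=O(R^{-2})$. Consequently
\begin{equation}\label{eq:read}
b_v^\circ-O(R^{-2})\le\delta^{-1}(k_v*U)(t)\le b_v+O(R^{-2}).
\end{equation}

Let \emph{sensor} $v$ be a gate whose input $h_v$ puts weight $1/(2L)$ on each $y_j$ with $j\in I_v$, weight $\alpha_vA\delta/(2Lm_*)$ on $e^-$, and the remaining weight, which is positive, on $z$. By \eqref{eq:line}, on $[\ell-L/8,\ell]$ we have
\[
h_v=\frac{A\delta}{2L}\Big[\delta^{-1}k_v*U-\alpha_v+O(R^{-2})\Big].
\]
Now $\gamma\ge1/R$, $A/(LR)=\Theta(R^8)$ and $\eta=O(\delta)$. By \eqref{eq:read}, throughout this interval $h_v\ge\eta$ if $b_v^\circ\ge\alpha_v+\gamma$, and $h_v\le-\eta$ if $b_v\le\alpha_v-\gamma$.

\paragraph{Step 5: the decision.}
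Given $r\le R$ gate outputs $o_1,\dots,o_r$, their OR is a gate with input
\[
\frac{o_1+\dots+o_r+(r-1)e^+}{2r-1}.
\]
Consider times after $\tau_0$, when all $o_l\ge-m_*-\eta$. If some $o_l$ is within $\eta$ of $m_*$, this input is at least $m_*/(2r-1)-\eta\ge\eta$. If all $o_l$ are within $\eta$ of $-m_*$, it is at most $-\eta$. The AND is defined symmetrically, with $e^-$ in place of $e^+$.

For each $H\in\mathcal H$, form the OR of the sensors in $H$. Then form the AND of these ORs. So far we have used $O(R^6)$ of the $R^8$ groups. Let all remaining groups listen to the output of the AND. Since $3\tau_0+\log(1/\delta)<L/8$, three applications of (G) and one of \eqref{eq:rough} show that their means at time $\ell$ are $m_*+O(\delta)$ in case (i), and $-m_*+O(\delta)$ in case (ii). The final Yes fraction is then $\frac{1\pm m_*}2+O(R^{-2})$, as required.

\paragraph{Step 6: undirected weights.}
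Lemma~\ref{lem:conc} allows each row of weights to change by $2\epsilon/\ell$ in the $1$-norm. First round the weights to rationals, at a cost of at most $\epsilon/\ell$ per row and without creating new links. The three groups that listen only within themselves already have symmetric rational weights, which we keep.

Order the groups so that every other group listens only to earlier ones, and put $\Lambda=2M\ell/\epsilon$. If $i$ is in the $r$-th group and $w_{ij}>0$, give the edge $\{i,j\}$ the weight $\Lambda^{-r}w_{ij}$. The edges joining $i$ to later groups have total weight at most $M\Lambda^{-r-1}$. After normalization, row $i$ has therefore changed by at most $2M/\Lambda=\epsilon/\ell$. This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:hard}}

\begin{proof}
(i) Apply Theorem~\ref{th:hard} with $\alpha_v=\max(\sigma_v-2\gamma,0)$ and $\mathcal H=\{\{v\}:\sigma_v\ge3\gamma\}$. This family is nonempty, and $\lfloor\sigma_vB\rfloor/B\ge\sigma_v-\gamma$.

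(ii) We reduce from Vertex Cover \cite{Karp}. Given a graph on $\{1,\dots,n\}$ with nonempty edge set $\mathcal H$, and given $1\le k\le n$, take
\[
\alpha_v=\frac12\Big(\frac1k+\frac1{k+1}\Big),\qquad\gamma=\min\Big(\frac1{5k(k+1)},\frac{\gamma_0}2\Big).
\]
The construction above uses only $\beta,\psi(1),m_*,\tp,\tq$, to inverse polynomial accuracy, and finitely many fixed constants. (Any $d$ with $\beta^d=\Theta(R^{14})$ serves equally well.) Its weights have polynomially many bits, so it runs in polynomial time.

If there is a vertex cover of size $k$, spend $\lfloor B/k\rfloor$ slots at the midpoint of the period of each of its vertices, and spend the rest anywhere. Then $b_v^\circ\ge1/k-\gamma\ge\alpha_v+\gamma$ on the cover. So this fixed schedule has expected Yes fraction at least $\frac{1+m_*}2-2\gamma$.

Suppose there is no such cover. Since $\alpha_v-\gamma>1/(k+1)$, in every run of every strategy at most $k$ vertices have $b_v>\alpha_v-\gamma$. Some edge avoids all of them, so the expected Yes fraction is at most $\frac{1-m_*}2+2\gamma$.
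\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For monotone binary opinion dynamics, whether late influence is optimal on all networks is a property of single individuals, and the block inequality expresses it exactly. When influence cannot backfire, early influence is always optimal only for irreversible or linear behaviors. In that setting, S-shaped responses pass at $\beta=1$ from one optimal schedule for all networks to a timing problem that can demand any schedule and is NP-hard.

Three questions remain open. The first is to find a criterion for rules that are not monotone, where Remark~\ref{rem:rebel} shows that two slots are not enough. The second is the complexity of timing when $\tp>0$, $\beta\le1$ and the block inequality fails (Remark~\ref{rem:gap}). The third is whether hardness still begins at $\beta=1$ on unweighted graphs, since our instances use very unequal weights.

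\section*{Appendix: Martingale Concentration}

We use the notation of the proof of Theorem~\ref{th:hard}.

\begin{lemma}\label{lem:conc}
Under any strategy, with probability at least $1-\gamma$, all groups other than $z$ satisfy \eqref{eq:fine}, and $z=g_\kappa*U+O(\epsilon)$. This remains true if each row of weights is changed by at most $2\epsilon/\ell$ in the $1$-norm, with $h$ still computed from the original weights.
\end{lemma}

\begin{proof}
Consider a group with mean $m$ and input $h$. Given the past and the agency's decision, the expected change of $m$ is
\[
\frac{\psi(h)-m+O(\epsilon/\ell)}M\qquad\text{or}\qquad\frac{(\tq-\tp)-(\tp+\tq)m}M,
\]
in an uninfluenced or an influenced slot respectively. The term $O(\epsilon/\ell)$ accounts for the change of weights. For the group $z$, replace $\psi(h)-m$ by $-\kappa z$.

Subtracting these expected changes leaves a martingale whose increments have conditional variance at most $4/K^2$. By Doob's maximal inequality and a union bound, all $R^8$ martingales stay within $\epsilon$ of their initial values, except with probability at most
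\[
\frac{4TR^8}{K^2\epsilon^2}\le\frac{18}{R^2}\le\gamma.
\]
Here we used $T\le9R^{14}K$.

On this event, a mean moves by $O(\delta)$ during any run of consecutive influenced slots. Its absolute value at every slot is thus at most $\|m\|+O(\delta)$. Summing over slots, and using $\delta^2+1/M=O(\epsilon)$, we obtain
\[
m(t)=m^0+\int_0^t\big(\psi(h)-m\big)\,ds+U([0,t])+r(t),\qquad\|r\|=O(\epsilon+\delta\|m\|).
\]
Solving this linear equation for $m-r$ gives
\[
m=m^0g+g*\psi(h)+g*U+r-g*r,
\]
which is \eqref{eq:fine}. The same computation gives $z=g_\kappa*U+O(\epsilon+\delta\|z\|)$. Hence $\|z\|=O(\delta)$, and the error term is $O(\epsilon)$.
\end{proof}

\end{document}
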